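# Convergence of the multipliers in integral exponential penalty and smoothing methods for definable convex semi-infinite programming

Claude

*Autonomous unpublished manuscript*

We study the integral method for min-max convex semi-infinite programs that combines the exponential penalty with entropic smoothing, using a common parameter $p$. We assume level boundedness, Slater's condition, index sets equal to the closure of their interior, and data and parameter rules definable in $\mathbb R_{\rm an,exp}$. Polynomial data are an example. If the subproblems are solved within $o(1/p)$, the whole sequence of dual measures converges to a single optimal multiplier. No uniqueness or nondegeneracy is required.

For exact solutions the error is $O(1/\log_N p)$, where $\log_N$ is an iterated logarithm whose depth depends on the problem. No fixed depth suffices, even for linear programs. The primal sequence converges after almost every linear perturbation of size $1/p$, and also under a regularization of order at least $1/p$. Our results allow Lipschitz weights in the integrals. With such weights the unregularized primal sequence can diverge, and so can the multipliers of the quadratic penalty.

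*Key words:* convex semi-infinite programming; exponential penalty; smoothing methods; duality; o-minimal structures

*MSC2020 Subject Classification:* Primary: 90C34, 90C25; Secondary: 03C64, 41A60

## 1. Introduction

This paper concerns the asymptotic behavior of integral methods for Convex Semi-Infinite Programming (CSIP). Let $T_i\subset\mathbb R^{m_i}$, $i=1,2$, be compact sets with $T_i=\operatorname{cl}\operatorname{int}T_i$, and let $Q\subset\mathbb R^n$ be closed and convex. Let $f$ and $g$ be continuous real functions on $T_1\times Q$ and $T_2\times Q$, convex in their second argument. The problem is

$$(P)\qquad v(P)=\inf\{F(x)\mid x\in C\},\qquad C:=\{x\in Q: G(x)\le0\},$$

where $F(x):=\max_{t\in T_1}f(t,x)$ and $G(x):=\max_{t\in T_2}g(t,x)$. We write $S_P$ for its optimal set. Ordinary CSIP is the case where $f$ does not depend on $t$. In the pure min-max case $T_2=\emptyset$, all terms involving $g$ are omitted.

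The dual problem $(D)$ is to maximize

$$\inf_{x\in Q}\Big\{\int_{T_1} f(t,x)\,d\pi+\int_{T_2} g(t,x)\,d\sigma\Big\}$$

over pairs $\mu=(\pi,\sigma)$, where $\pi$ is a probability measure and $\sigma$ is a finite nonnegative measure. Its optimal set is $S_D$.

Auslender, Goberna and López [3] introduced a family of integral methods for $(P)$, called IPSALG. With the exponential penalty, and the same parameter $p$ in the smoothing and penalty terms, IPSALG minimizes over $Q$ the function

$$R_p(x)=\frac1p\log\int_{T_1}e^{pf(t,x)}d\nu_1+\frac{\gamma(p)}p\int_{T_2}e^{pg(t,x)}d\nu_2+\epsilon(p)\|x\|^2, \tag{1}$$

and lets $p\to\infty$. This contains the methods of Fang-Wu [14] and Lin-Fang-Wu [19]. In [3], $\nu_i$ is Lebesgue measure. We allow $d\nu_i=\rho_i\,dt$, with $\rho_i$ positive and Lipschitz on $T_i$. The multiplier estimate at $x$ is $\mu_{p,x}=(\pi_{p,x},\sigma_{p,x})$, where

$$d\pi_{p,x}=\frac{e^{pf(t,x)}d\nu_1}{\int_{T_1}e^{pf(s,x)}d\nu_1(s)},\qquad d\sigma_{p,x}=\gamma(p)e^{pg(t,x)}d\nu_2. \tag{2}$$

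The convergence theorems of [3] give boundedness of the primal and dual sequences and optimality of their limit points. When the solutions are not unique, they do not say whether the sequences converge.

For finitely many linear constraints this question is well understood. Cominetti-San Martín [6] proved that the dual path of the exponential penalty converges exponentially fast to the optimal multiplier of maximal entropy, and Weed [24] made the rate explicit. Auslender-Cominetti-Haddou [2] studied the convergence of both paths for a wide class of penalties. In CSIP, however, the optimal measures are typically singular, so entropy cannot select among them.

Another approach, used for central paths by Graña Drummond-Peterzil [16], is to show that the path is definable in an o-minimal structure. Integrals of globally subanalytic functions are definable in $\mathbb R_{\rm an,exp}$ (see [5], [7]). This fails for exponential integrands, already for the error function [12]; see [4] for a recent account.

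Finally, for fixed $x$, the convergence of (2) is a classical consequence of Laplace's method under nondegeneracy or analyticity ([1], [17]), and it can fail for smooth functions [8]. But in IPSALG the point $x$ moves with $p$, and its displacement is multiplied by $p$ in the exponent. An expansion at the limit point therefore does not determine the limit measure.

Our main result, Theorem 4.1, assumes level boundedness, Slater's condition, and definability of the data and of $\gamma,\epsilon$ in $\mathbb R_{\rm an,exp}$. It states that the multipliers converge, and that for exact minimizers the error is

$$O(1/\log_Np)\quad\text{for some }N,$$

where $\log_N$ denotes the $N$-fold iterated logarithm. Theorem 5.1 shows that this is the true scale: for each $n$, a linear program in $n+1$ variables has an error of order at least $1/\log_np$. With six variables, the multipliers put mass at least $1/9$ on a set that is null for their limit, for all $p\le10^{10^{41}}$.

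Section 2 recalls the facts on definable functions that we need. In Section 3 we show that integration and minimization, although they may destroy definability, preserve a Lipschitz property with respect to definable pseudometrics. Section 4 derives dual convergence, and primal convergence under a small perturbation or regularization. Section 5 gives the lower bound and two counterexamples.

## 2. Preliminaries

The structure $\mathbb R_{\rm an}$ is the real field with all restrictions to compact boxes of functions analytic near those boxes. Its definable sets and functions are called *globally subanalytic*. Adding $\exp$ gives $\mathbb R_{\rm an,exp}$. From now on, *definable* refers to this structure, with real parameters. Semialgebraic functions, $\exp$ and $\log$ are definable. So are compositions, partial infima, limits and derivatives of definable functions.

The structure is o-minimal ([11], [13]): every definable subset of $\mathbb R$ is a finite union of points and intervals. We use three standard consequences [10]: uniform bounds on the number of these pieces in a definable family, definable choice, and $\mathcal C^1$ cell decomposition. In particular, the length of a member of a definable family of subsets of $(0,1)$ is a definable function of the parameters.

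In an ordered field containing $\mathbb R$, write $a\preceq b$ if $|a|\le N|b|$ for some integer $N$. Write $a\prec b$ if $b\preceq a$ fails, and $a\asymp b$ if $a\preceq b\preceq a$. The classes of nonzero elements under $\asymp$ form the *value group*.

**PROPOSITION 2.1**

(i) ([11, Corollary 4.7]) *Every definable function is given, on each of finitely many definable pieces, by a composition of globally subanalytic functions, $\exp$ and $\log$.*

(ii) ([11, Section 3]) *In an elementary extension of $\mathbb R_{\rm an}$, let $\mathbb L\supset\mathbb R$ be a subfield closed under globally subanalytic functions. Let $\mathbb L\langle z\rangle$ be the smallest such subfield containing $\mathbb L$ and an element $z$. Then the value group of $\mathbb L\langle z\rangle$ has rational rank at most one over that of $\mathbb L$.*

(iii) ([13]) *Every definable function on a half-line $[p_0,\infty)$ is eventually bounded by an iterate of $\exp$.*

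Applying (iii) to the inverse of $1/\omega$, we see that every positive definable function $\omega$ tending to zero satisfies $\omega(p)\le1/\log_Np$ for some $N$ and all large $p$.

For a pair $\varphi=(\varphi_1,\varphi_2)$ of continuous functions on $T_1$ and $T_2$, put $\langle\mu,\varphi\rangle=\int\varphi_1d\pi+\int\varphi_2d\sigma$. Let $\|\varphi\|_L$ be the largest of their supremum norms and Lipschitz constants, and set

$$\|\mu\|_*:=\sup\{\langle\mu,\varphi\rangle:\|\varphi\|_L\le1\}.$$

This norm metrizes weak* convergence on bounded sets of nonnegative measures.

## 3. Integrals and infima of definable functions

A *gauge* on a definable set $X$ is a definable pseudometric $d:X\times X\to[0,\infty)$ for which $X$ is totally bounded. A family $(\Lambda_\alpha)$ of real functions on $X$ is *controlled* if it is uniformly bounded and there is a gauge $d$ such that

$$|\Lambda_\alpha(y)-\Lambda_\alpha(y')|\le d(y,y')\qquad\forall\alpha,\ \forall y,y'\in X.$$

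The functions $\Lambda_\alpha$ need not be definable.

**REMARK 3.1** A bounded definable function $u$ is controlled, with gauge $|u(y)-u(y')|$. Sums and positive multiples of gauges are gauges, as are their pullbacks by definable maps. Hence controlled families are stable under sums, products, exponentiation and definable changes of variables. Given a gauge, $X$ has finite definable partitions into sets of arbitrarily small diameter. In particular, controlled functions are Borel measurable.

**LEMMA 3.1** *Let $c:\mathbb R^k\times\mathbb R\to[0,\infty)$ be definable. There is a definable function $\Gamma$ such that, for each $y$ and all but finitely many $t$,*

$$c(y,t)\le\partial_t\Gamma(y,t)\le2c(y,t). \tag{3}$$

**Proof.** 1) Call a definable set $A\subset\mathbb R^{k+1}$ *good* if some definable $\Gamma$ satisfies (3) at all but finitely many points of each fibre $A_y$. Sets with finite fibres are good, and so is $\{c=0\}$. Definable subsets of good sets are good. Finite unions of good sets are good, because fibres have finitely many boundary points and $\Gamma$ can be defined piecewise.

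Suppose that $\mathbb R^{k+1}$ is not good. Then some ultrafilter $\mathcal U$ of definable sets contains no good set. Identify two definable functions on $\mathbb R^{k+1}$ when they agree on a member of $\mathcal U$. These germs form an ordered field $\mathbb K$, which by definable choice is an elementary extension of $\mathbb R_{\rm an,exp}$. In this field $c>0$. Let $\mathbb M$ be the subfield of germs of functions of $y$ alone.

Since no set with finite fibres belongs to $\mathcal U$, the operator $\partial_t$ induces a derivation $u\mapsto u'$ of $\mathbb K$, which vanishes on $\mathbb M$. It suffices to find $\Gamma\in\mathbb K$ with

$$\Gamma'\asymp c. \tag{4}$$

Indeed, $\Gamma'/c$ is then infinitely close to a nonzero real number. A real multiple of $\Gamma$ therefore satisfies (3) on a member of $\mathcal U$, which is a contradiction.

2) Call $h\in\mathbb K\setminus\{0\}$ *free* if $h\asymp m$ holds for no $m\in\mathbb M$, and put $h^\dagger=h'/h$. We claim that

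$$h\text{ free},\quad u\preceq1\quad\Longrightarrow\quad u'\prec h^\dagger. \tag{5}$$

Otherwise $|u|\le N$ and $|h^\dagger|\le N|u'|$ on some $A\in\mathcal U$. By cell decomposition we may assume that the nonempty fibres of $A$ are open intervals on which $h\ne0$, the functions $u,h$ are $\mathcal C^1$, and $u$ is monotone. Then $\log|h|$ varies by at most $2N^2$ on each fibre. Choosing $t_0(y)\in A_y$ definably gives $h\asymp h(y,t_0(y))\in\mathbb M$, a contradiction. This proves (5). Taking $u=0$ shows that $h^\dagger\ne0$ for free $h$.

3) By Proposition 2.1(i), there are fields $\mathbb L_0=\mathbb M$ and $\mathbb L_j=\mathbb L_{j-1}\langle z_j\rangle$, $1\le j\le s$, with $c\in\mathbb L:=\mathbb L_s$. Here $z_1=t$, and each later $z_j$ is $e^u$ or $\log u$ for some $u\in\mathbb L_{j-1}$.

Each $\mathbb L_j$ is closed under the derivation. To see this, write an element of $\mathbb L_j$ as $\Phi(m,z_1,\dots,z_j)$, with $\Phi$ globally subanalytic and $m$ a tuple from $\mathbb M$. On a member of $\mathcal U$, the argument lies in a single cell on which $\Phi$ is the restriction of a globally subanalytic $\mathcal C^1$ function defined on an open set. By the chain rule, the derivative is an $\mathbb L_j$-linear combination of $z_1',\dots,z_j'$. Since $z_j'$ is $1$, $u'z_j$ or $u'/u$, the assertion follows by induction.

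For free $h\in\mathbb L$, the germs $h^\dagger$ fall into at most $s$ classes under $\asymp$. Otherwise take free $h_0,\dots,h_s\in\mathbb L$ with $h_0^\dagger\prec\dots\prec h_s^\dagger$. By Proposition 2.1(ii), there are integers $q_j$, not all zero, such that

$$\prod_jh_j^{q_j}=mu,\qquad m\in\mathbb M,\quad u\asymp1.$$

If $l$ is the largest index with $q_l\ne0$, then $u'\asymp u^\dagger=\sum_jq_jh_j^\dagger\asymp h_l^\dagger$. This contradicts (5).

4) If $\mathbb L$ has no free element, then $c\asymp m\in\mathbb M$, and $\Gamma=mt$ satisfies (4). Otherwise choose a free $h\in\mathbb L$ with $h^\dagger$ least for $\preceq$, and put $a=c/h^\dagger\in\mathbb L$.

If $a\asymp m\in\mathbb M$, take $\Gamma=m\log|h|$. If $a$ is free, then $b:=h^\dagger/a^\dagger\preceq1$, so $b'\prec h^\dagger$ by (5). In this case $\Gamma=ab$ satisfies

$$\Gamma'=ah^\dagger+ab'=c\,(1+b'/h^\dagger)\asymp c.$$

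Thus (4) holds in every case. $\square$

**THEOREM 3.1** *Let $(\Lambda_\alpha)$ be a controlled family on a definable set $X$, and let $c:X\to\mathbb R$ be definable.*

(i) *Suppose that $X=Y\times T$, with $T\subset\mathbb R^m$ bounded, that $c\ge0$, and that each $c(y,\cdot)$ is bounded. Then there are a definable $c_1\ge0$ and a controlled family $(\tilde\Lambda_\alpha)$ on $Y$ such that*

$$\int_Tc(y,t)e^{\Lambda_\alpha(y,t)}dt=c_1(y)e^{\tilde\Lambda_\alpha(y)}\qquad\forall\alpha,\ \forall y\in Y.$$

(ii) *Suppose that $X\subset Y\times\mathbb R^n$ and that $c_0(y):=\inf_{x\in X_y}c(y,x)$ is finite for every $y\in Y$. Then the functions*

$$y\mapsto\inf_{x\in X_y}\{c(y,x)+\Lambda_\alpha(y,x)\}-c_0(y)$$

*form a controlled family on $Y$.*

(iii) *Suppose that $X=[p_0,\infty)$. Then each $\Lambda_\alpha$ has a limit at infinity, and for some $N$ and all large $p$,*

$$\sup_\alpha|\Lambda_\alpha(p)-\Lambda_\alpha(\infty)|\le1/\log_Np.$$

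**Proof.** (i) Extend $c$ by zero outside $T$. Extend $\Lambda_\alpha$ by replacing each $t\notin T$ with a fixed point of $T$. By Fubini's theorem and induction, it suffices to treat $m=1$.

Take $\Gamma$ from Lemma 3.1 and put

$$P(y,t)=\int_{-\infty}^t\partial_s\Gamma(y,s)\,ds,\qquad c_1(y)=P(y,+\infty).$$

These functions are finite by (3). They are definable, since they are sums of a bounded number of differences of one-sided limits of $\Gamma$. For $0<s<1$ define the quantile

$$\tau(y,s)=\inf\{t:P(y,t)\ge s\,c_1(y)\},$$

with $\tau=0$ when $c_1(y)=0$. Write $Z(y,s)=(y,\tau(y,s))$.

The definable function $c/\partial_t\Gamma$ takes values in $[1/2,1]$, once we set it equal to $1$ where $c=0$ or (3) fails. So the functions $\Theta_\alpha=\Lambda_\alpha+\log(c/\partial_t\Gamma)$ form a controlled family, say with bound $M$ and gauge $d$. The quantile change of variables gives the required identity, with

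$$\tilde\Lambda_\alpha(y)=\log\int_0^1e^{\Theta_\alpha(Z(y,s))}ds\in[-M,M].$$

It remains to find a gauge for these functions. Denote length by $|\cdot|$, and consider the Ky Fan pseudometric

$$d_1(y,y')=\inf\big\{r>0:\ |\{s:d(Z(y,s),Z(y',s))>r\}|\le r\big\}.$$

It is definable. Splitting the integral according to whether $d\le r$ or $d>r$ gives

$$|\tilde\Lambda_\alpha(y)-\tilde\Lambda_\alpha(y')|\le2e^{2M}d_1(y,y').$$

To prove total boundedness, fix $r>0$. Partition $Y\times\mathbb R$ into finitely many definable sets of $d$-diameter at most $r$, and let $j_y(s)$ be the index of the set containing $Z(y,s)$. The step function $j_y$ has at most $B$ discontinuities, with $B$ independent of $y$.

Choose an integer $J\ge\max\{2,4B/r\}$. If $j_y$ and $j_{y'}$ agree at $1/J,\dots,(J-1)/J$, they can differ only on closed grid intervals containing a discontinuity of one of them. These intervals have total length at most $4B/J\le r$, so $d_1(y,y')\le r$. There are only finitely many patterns of grid values. Hence $2e^{2M}d_1$ is a gauge.

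(ii) Let $M$ bound the family. The infima do not change if we restrict them to the definable set

$$X'=\{(y,x)\in X:c(y,x)-c_0(y)\le2M+1\}.$$

On $X'$ the family $c-c_0+\Lambda_\alpha$ is controlled, say by $d$. Let $d_1(y,y')$ be the Hausdorff distance, for $d$, between $\{y\}\times X'_y$ and $\{y'\}\times X'_{y'}$. This pseudometric is definable. It is totally bounded, because the nonempty subsets of a totally bounded space are totally bounded for the Hausdorff distance. Finally, the infimum over a fibre of a function that is $1$-Lipschitz for $d$ is $1$-Lipschitz for $d_1$.

(iii) Let $d$ be a gauge for the family, and put $\omega(p)=\sup_{q,q'\ge p}d(q,q')$. For each $r>0$, finitely many balls of radius $r$ cover $X$. They are definable, so one of them contains a half-line. Thus the definable function $\omega$ tends to zero. The conclusion follows from Cauchy's criterion and Proposition 2.1(iii). $\square$

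**Comment 1**

Step 4 of Lemma 3.1 adapts Rosenlicht's asymptotic integration in Hardy fields [21]. Asymptotic integration for derivations on exponential o-minimal fields is studied by Freni [15], and definable metric spaces by Walsberg [23]. What we need from Theorem 3.1 is that a single gauge serves for all accuracies and for the whole family. This yields a rate that is uniform over Lipschitz test functions, although those functions are not definable.

## 4. Duality results and primal convergence

We make the following assumptions.

$(A_1)$ $C$ is nonempty and $F$ is level bounded on $C$.

$(A_2)$ There is $u\in Q$ with $G(u)<0$.

$(A_3)$ The sets $T_1,T_2,Q$ and the functions $f,g$ are definable.

$(A_4)$ The functions $\gamma,\epsilon$ are definable on $[1,\infty)$, with $\inf\gamma>0$ and $\epsilon\ge0$. Moreover, $\gamma(p)/p\to0$ and $\epsilon(p)\to0$.

The weights $\rho_i$ need not be definable, and $f,g$ need not be differentiable. For a continuous pair $\varphi$ and $w\in\mathbb R^n$, set

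$$W_p(x;\varphi,w)=\log\int_{T_1}e^{pf(t,x)+\varphi_1(t)}d\nu_1+\gamma(p)\int_{T_2}e^{pg(t,x)+\varphi_2(t)}d\nu_2+p\epsilon(p)\|x\|^2+\langle w,x\rangle,$$

$$V_p(\varphi,w)=\inf_{x\in Q}W_p(x;\varphi,w).$$

Thus $W_p(\cdot\,;0,0)=pR_p$. Since $W_p$ is jointly convex in $(x,\varphi)$ and affine in $w$, the function $V_p$ is convex in $\varphi$ and concave in $w$.

**Exponential IPSALG**

*Initialization:* Choose $w\in\mathbb R^n$, parameters $p_k\to\infty$, and tolerances $\eta_k\ge0$ with $\eta_k\to0$.

*Step $k$:* Compute $x^k\in Q$ satisfying

$$W_{p_k}(x^k;0,w)\le V_{p_k}(0,w)+\eta_k, \tag{6}$$

and set $\mu^k=\mu_{p_k,x^k}$.

**REMARK 4.1** The method (1) is the case $w=0$; a general $w$ adds $\langle w,x\rangle/p$ to its objective. The accuracy rule (64) of [3] corresponds to $\eta_k=p_k\epsilon(p_k)$, which is admissible when $p\epsilon(p)\to0$. Using the same $p$ in both terms of (1) is no restriction for ordinary CSIP or for pure min-max problems.

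**LEMMA 4.1** *Assume $(A_1)$, $(A_2)$ and $(A_4)$, and fix $r>0$. There are $p_0$ and $K$ with the following property. For $p\ge p_0$, $\|\varphi\|_\infty\le r$ and $\|w\|\le r$, the infimum $V_p(\varphi,w)$ is attained, and every $x\in Q$ with $W_p(x;\varphi,w)\le V_p(\varphi,w)+1$ satisfies*

$$\|x\|\le K,\qquad\sigma_{p,x}(T_2)\le K.$$

*As $p\to\infty$, all limit points of such points $x$ belong to $S_P$.*

**Proof.** We omit $\varphi$ and $w$ from the notation; all estimates are uniform in them.

1) The set $S_P$ is nonempty and compact. For $x^*\in S_P$ we have $W_p(x^*)/p\le v(P)+o(1)$. Suppose that, along a sequence $p\to\infty$, points $x_p\in Q$ converge to $\bar x$ and satisfy $W_p(x_p)\le W_p(x^*)+1$.

Every nonempty relatively open subset of $T_i$ has positive measure. Hence the first term of $W_p(x_p)/p$ has lower limit at least $F(\bar x)$, and the second would grow exponentially if $G(\bar x)>0$. Therefore $\bar x\in S_P$.

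Take a closed ball containing $S_P$ in its interior. For large $p$, the preceding argument gives $W_p>W_p(x^*)+1$ at all points of $Q$ on its boundary. By convexity the same holds outside the ball. This proves everything except the bound on $\sigma_{p,x}$.

2) Write $W_p=A+B$, where $B$ is the penalty term, and put $x'=x+(u-x)/p$. At $x$ and $u$ we have $|A|\le K_1p$ for a constant $K_1$. Convexity then gives $A(x')\le A(x)+2K_1$.

By convexity of $g$ and Hölder's inequality,

$$B(x')\le B(x)^{1-1/p}B(u)^{1/p}.$$

By $(A_2)$, there is $q<1$ with $B(u)^{1/p}\le q$ for large $p$. So if $B(x)\ge1$, then

$$-1\le W_p(x')-W_p(x)\le2K_1-(1-q)B(x).$$

Thus $B(x)$ is bounded, and so is $\sigma_{p,x}(T_2)\le e^rB(x)$. $\square$

**PROPOSITION 4.1** *Assume $(A_1)$–$(A_4)$. For every Lipschitz pair $\varphi$ and every $w$, the finite limit*

$$\Psi(\varphi,w):=\lim_{p\to\infty}\,[V_p(\varphi,w)-V_p(0,0)]$$

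*exists. For each $r>0$ there is $N$ such that, for all large $p$,*

$$|V_p(a)-V_p(b)-\Psi(a)+\Psi(b)|\le1/\log_Np \tag{7}$$

*for all $a,b\in\mathcal B_r:=\{(\varphi,w):\|\varphi\|_L\le r,\ \|w\|\le r\}$.*

**Proof.** Take $p_0$ and $K$ from Lemma 4.1, and let

$$Y=\{(p,x):p\ge p_0,\ x\in Q,\ \|x\|\le K\}.$$

The functions $\varphi_i+\log\rho_i$, with $\|\varphi\|_L\le r$, form a controlled family on $Y\times T_i$. A multiple of $\|t-t'\|$ is a gauge for them. By Theorem 3.1(i),

$$\int_{T_1}e^{pf+\varphi_1}d\nu_1=c_1e^{\Lambda_1^\varphi},\qquad\gamma\int_{T_2}e^{pg+\varphi_2}d\nu_2=c_2e^{\Lambda_2^\varphi}.$$

Here $c_1,c_2$ are positive definable functions on $Y$ that do not depend on $\varphi$. Both families $(\Lambda_i^\varphi)$ are controlled, say with bound $M$.

By Lemma 4.1, for every $(\varphi,w)\in\mathcal B_r$, the minimizers lie in the definable set $X=\{(p,x)\in Y:c_2\le Ke^M\}$. On this set,

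$$W_p=\big[\log c_1+p\epsilon(p)\|x\|^2\big]+\big[\Lambda_1^\varphi+c_2e^{\Lambda_2^\varphi}+\langle w,x\rangle\big].$$

The first bracket is definable and independent of $(\varphi,w)$. The second is a controlled family, by Remark 3.1. By Theorem 3.1(ii), there is a definable $c_0$ such that the functions $p\mapsto V_p(a)-c_0(p)$, $a\in\mathcal B_r$, form a controlled family. Now apply Theorem 3.1(iii), increasing $N$ to absorb a factor of two. $\square$

The function $\Psi$ inherits convexity in $\varphi$ and concavity in $w$. We now recover the measures by differentiating it, as is usual for free energies in statistical mechanics.

**THEOREM 4.1** *Assume $(A_1)$–$(A_4)$ and fix $w\in\mathbb R^n$. There are $\mu^\infty\in S_D$, an integer $N$ and a constant $\kappa$ such that every run of Exponential IPSALG satisfies, for all large $k$,*

$$\|\mu^k-\mu^\infty\|_*\le\kappa\Big(\frac1{\log_Np_k}+\sqrt{\eta_k}\Big). \tag{8}$$

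*In particular, the whole dual sequence converges weak\*, and its limit does not depend on the choice of $p_k$, $\eta_k$ or $x^k$.*

**Proof.** 1) Apply Lemma 4.1 and Proposition 4.1 with $r=1+\|w\|$. Recall that $\log z\le z-1$, and that $e^a-1\le a+a^2$ for $|a|\le1$. Hence, for large $k$ and every continuous pair $\psi$ with $\|\psi\|_\infty\le1$,

$$W_{p_k}(x^k;\psi,w)-W_{p_k}(x^k;0,w)\le\langle\mu^k,e^\psi-1\rangle\le\langle\mu^k,\psi\rangle+(1+K)\|\psi\|_\infty^2. \tag{9}$$

Put $e_k=\eta_k+1/\log_Np_k$. For $\|\psi\|_L\le1$ and $|s|\le1$, relations (6), (7) and (9) give

$$\Psi(s\psi,w)-\Psi(0,w)\le s\langle\mu^k,\psi\rangle+(1+K)s^2+e_k. \tag{10}$$

Add (10) for $(k,s)$ and for $(l,-s)$. The sum of the left-hand sides is nonnegative by convexity, so

$$s\langle\mu^l-\mu^k,\psi\rangle\le2(1+K)s^2+e_k+e_l.$$

Taking $s=\sqrt{e_k+e_l}$ and the supremum over $\psi$, we obtain

$$\|\mu^l-\mu^k\|_*\le(3+2K)\sqrt{e_k+e_l}.$$

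The bounded sequence $\{\mu^k\}$ therefore has a weak* limit $\mu^\infty=(\pi^\infty,\sigma^\infty)$. The same inequality compares iterates of two different runs, so all runs have this limit. Letting $l\to\infty$ and increasing $N$ by one gives (8).

2) It remains to prove optimality. Pass to a subsequence with $x^k\to\bar x\in S_P$, and write $h(x)=(f(\cdot,x),g(\cdot,x))$. Fix $z\in Q$ and a small $s>0$. Put

$$x'=x^k+\frac s{p_k}(z-x^k),\qquad\psi^k=h(z)-h(x^k).$$

Convexity of $f$, $g$ and $\|\cdot\|^2$, together with $\epsilon(p_k)\to0$, gives

$$W_{p_k}(x';0,w)\le W_{p_k}(x^k;s\psi^k,w)+o(1).$$

By (6) and (9),

$$-\eta_k\le s\langle\mu^k,\psi^k\rangle+(1+K)s^2\|\psi^k\|_\infty^2+o(1).$$

Let $k\to\infty$, divide by $s$, and let $s\downarrow0$. This yields

$$\langle\mu^\infty,h(z)\rangle\ge\langle\mu^\infty,h(\bar x)\rangle\qquad\forall z\in Q.$$

For each $\beta>0$, the densities in (2) tend uniformly to zero on the relatively open sets $\{f(\cdot,\bar x)<F(\bar x)-\beta\}$ and $\{g(\cdot,\bar x)<-\beta\}$, respectively. These sets are thus null for $\pi^\infty$ and $\sigma^\infty$. Hence $\langle\mu^\infty,h(\bar x)\rangle=F(\bar x)=v(P)$, and weak duality gives $\mu^\infty\in S_D$. $\square$

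**REMARK 4.2** By (10) and convexity, $\mu^\infty$ is the derivative of $\Psi(\cdot,w)$ at zero. It is therefore the unique minimizer of the conjugate function $\mu\mapsto\sup_\varphi\{\langle\mu,\varphi\rangle-\Psi(\varphi,w)\}$. This function takes over the selecting role that negative entropy plays in [6].

**THEOREM 4.2** *Assume $(A_1)$–$(A_4)$.*

(i) *For Lebesgue almost every $w$, all runs of Exponential IPSALG have primal sequences converging to the same point of $S_P$.*

(ii) *If $\liminf_{p\to\infty}p\epsilon(p)>0$, this holds for every $w$, including $w=0$. The distance to the limit then satisfies a bound of the form (8).*

**Proof.** (i) By (6), for every $v\in\mathbb R^n$,

$$V_{p_k}(0,w+v)\le V_{p_k}(0,w)+\langle v,x^k\rangle+\eta_k.$$

Thus every limit point of the bounded sequence $\{x^k\}$ is a supergradient at $w$ of the finite concave function $\Psi(0,\cdot)$. This function is differentiable almost everywhere.

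(ii) Suppose that $p\epsilon(p)\ge\beta>0$ for large $p$, and let $x_p$ be the exact minimizer. Strong convexity gives $\|x^k-x_{p_k}\|^2\le\eta_k/\beta$ and

$$V_p(0,w+v)-V_p(0,w)\ge\langle v,x_p\rangle-\|v\|^2/(4\beta).$$

Also, $V_q(0,w+v)-V_q(0,w)\le\langle v,x_q\rangle$. Set $e=1/\log_Np+1/\log_Nq$. By (7),

$$\langle v,x_p-x_q\rangle\le\|v\|^2/(4\beta)+e\qquad\text{for }\|v\|\le1.$$

Maximizing over $\|v\|=\sqrt e$ gives $\|x_p-x_q\|\le(1+1/(4\beta))\sqrt e$. We conclude as in Theorem 4.1. $\square$

Theorem 4.1 also applies to the exponential method of multipliers. The usual dual convergence proof for that method [22] uses the relative entropy of an optimal multiplier, which is infinite for singular measures.

**COROLLARY 4.1** *Assume $(A_1)$–$(A_3)$, with $Q=\mathbb R^n$, $f(t,x)=\langle c,x\rangle$ and $g(t,x)=\langle a(t),x\rangle-b(t)$. Let $\lambda_k>0$ with $\sum_k\lambda_k=\infty$. Starting from $\sigma^0=\nu_2$, suppose that*

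$$z^k\in\operatorname{argmin}_x\Big\{\langle c,x\rangle+\frac1{\lambda_k}\int e^{\lambda_kg(t,x)}d\sigma^{k-1}\Big\},\qquad d\sigma^k=e^{\lambda_kg(t,z^k)}d\sigma^{k-1}.$$

*Then $\sigma^k$ converges weak\* to an optimal multiplier.*

**Proof.** As in linear programming [18], the iterates lie on the dual penalty path. Put $p_k=\sum_{j\le k}\lambda_j$ and $x^k=p_k^{-1}\sum_{j\le k}\lambda_jz^j$. Then $d\sigma^k=e^{p_kg(t,x^k)}d\nu_2$. Optimality of $z^k$ gives $c+\int a\,d\sigma^k=0$. Hence $x^k$ minimizes $R_{p_k}$ with $\gamma=1$ and $\epsilon=0$, and Theorem 4.1 applies. $\square$

## 5. Slow convergence and counterexamples

We first show that the depth $N$ in (8) cannot be bounded independently of the number of variables. Let $\ell(p)=\log(1+p)$, and let $\ell^n$ be its $n$-fold iterate. Then $\ell^n(p)\sim\log_np$.

**THEOREM 5.1** *For every $n\ge1$ there is a problem $(P)$ with $Q=[-1,1]^{n+1}$, $T_2=\emptyset$ and $\rho_1=1$, whose index set $T_1$ consists of $n+3$ disjoint unit squares. On each square, $f$ is affine separately in the index and in the decision variables, so $(P)$ is a linear program. For a union $U$ of some of the squares, the following statements hold.*

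(i) *For every $p>0$ and every $x\in Q$,*

$$\pi_{p,x}(U)\ge\frac1{5+4\ell^n(p)}.$$

(ii) *For $w=0$ and every $\epsilon$ allowed by $(A_4)$, the limit measure satisfies $\pi^\infty(U)=0$.*

(iii) *For $w=0$ and $\epsilon=0$, the exact minimizers converge to $0$, and their last coordinate is asymptotic to $1/(2\log_np)$.*

**Proof.** Denote the variables by $(x_1,\dots,x_n,\xi)$, and set $x_0=1$ and $x_{n+1}=0$. Name the squares $S_+,S_-,S_1,\dots,S_{n+1}$, each with coordinates $(t,s)\in[0,1]^2$. Define

$$f=-s(2\pm\xi)\ \text{ on }S_\pm,\qquad f=x_j-tx_{j-1}-s(2+\xi)\ \text{ on }S_j,$$

and let $U=S_1\cup\dots\cup S_{n+1}$. Put $y_j=px_j$ and

$$h(y)=\int_0^1e^{-yt}dt,\qquad m=\sum_{j=1}^{n+1}e^{y_j}h(y_{j-1}).$$

Then

$$\int_{T_1}e^{pf}=h(p(2+\xi))\,(a+m),\qquad\pi_{p,x}(U)=\frac m{a+m}, \tag{11}$$

where $a=1+h(p(2-\xi))/h(p(2+\xi))$. The function $h$ is decreasing, with $h(0)=1$. For $y>0$ the function $yh(y)$ is increasing, and $1/(1+y)\le h(y)\le1/y$. In particular, $1\le a\le4$.

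(i) Suppose that $m<1$, so that every term of $m$ is less than $1$. Starting from $y_{n+1}=0$, we obtain successively $y_n>0,\dots,y_1>0$. Next,

$$e^{y_j}<1/h(y_{j-1})\le1+y_{j-1},$$

so $0<y_j\le\ell^j(p)$ for $1\le j\le n$. Consequently,

$$m\ge\frac1{1+\ell^n(p)}, \tag{12}$$

because $m\ge h(y_n)$. Inequality (12) is trivial when $m\ge1$. Together with (11), it proves (i).

(ii) Fix $0<\beta<1$. Put $\hat y_0=p$ and $\hat y_j=\beta\log\hat y_{j-1}$ for $1\le j\le n$. Then $\hat y_j\sim\beta\log_jp$, so the coordinates $\hat x_j=\hat y_j/p$ are admissible for large $p$. The corresponding value of $m$ satisfies

$$\hat m\le\frac1{\hat y_n}+\sum_{j=1}^n\hat y_{j-1}^{\,\beta-1}=\frac{1/\beta+o(1)}{\log_np}. \tag{13}$$

Moreover, $p\epsilon(p)\sum_{j=1}^n\hat x_j^2\to0$. Compare an iterate satisfying (6) with the point that has these first $n$ coordinates and the same $\xi$. This gives $\log\big((a+m)/(a+\hat m)\big)\le o(1)$. Hence $m\to0$ along the iterates. Since $U$ is open and closed in $T_1$, (11) yields $\pi^\infty(U)=0$.

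(iii) By (11), an exact minimizer minimizes $m$. From (12) and (13), with $\beta\uparrow1$, we get $m\sim1/\log_np$. The bounds on $y_j$ in (i) show that $x_j\to0$ for $1\le j\le n$.

The variable $\xi$ minimizes the strictly convex function $(1+m)h(p(2+\xi))+h(p(2-\xi))$. We have $-h'(y)=y^{-2}(1-(1+y)e^{-y})$. For large $p$ the minimizer is therefore interior, and it satisfies

$$\Big(\frac{2+\xi}{2-\xi}\Big)^2=(1+m)\big(1+O(pe^{-p})\big).$$

Thus $\xi\sim m/2$. $\square$

**REMARK 5.1** The indicator of $U$ is Lipschitz on $T_1$, so (8) requires $N\ge n$ for this problem. Also, $\pi_{p,x}(U)\ge1/9$ whenever $\ell^n(p)\le1$. For $n=5$, this range includes every $p\le10^{10^{41}}$.

The next result shows that Theorem 4.2(i) cannot be asserted for every $w$, and that Theorem 4.1 depends on the choice of penalty. Both examples use the positive Lipschitz weight

$$\rho(t)=1+\tfrac12\,t\sin\log|t|\quad(0<|t|\le1),\qquad\rho(0)=1.$$

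**PROPOSITION 5.1** *Each of the following occurs for a problem with semialgebraic data, affine in the decision variables and satisfying $(A_1)$–$(A_3)$, and with positive Lipschitz weights.*

(i) *The exact minimizers of (1), with $\epsilon=0$, do not converge.*

(ii) *The multipliers $p\,g(\cdot,x_p)^+\nu_2$ of the quadratic penalty do not converge weak\*, where $x_p$ minimizes $F+\frac p2\int(g^+)^2d\nu_2$ over $Q$.*

**Proof.** (i) Take $T_1=[-1,1]$, $T_2=\emptyset$, $Q=[-\frac12,\frac12]$, $f(t,\xi)=-t^2+\xi t^5$ and $\rho_1=\rho$. Let $Z_p(\xi)=\int e^{pf}\rho\,dt$.

Substitute $t=u/\sqrt p$ in $Z_p'$. Since $|\xi t^5|\le t^2/2$, replacing $e^{\xi u^5p^{-3/2}}$ by $1$ changes the resulting integral in $u$ by $O(p^{-3/2})$. The odd part integrates to zero. Hence, uniformly in $\xi$,

$$p^{5/2}Z_p'(\xi)=\frac12\int_{\mathbb R}u^6e^{-u^2}\sin\big(\log|u|-\tfrac12\log p\big)\,du+O(1/p).$$

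The integral equals $\operatorname{Im}\big(p^{-\mathrm i/2}\,\Gamma(\frac{7+\mathrm i}2)\big)$, where $\Gamma$ now denotes Euler's gamma function, which has no zeros. So the minimizer equals $-\frac12$ for arbitrarily large $p$, and it also equals $\frac12$ for arbitrarily large $p$.

(ii) Take variables $(\xi,z_1,z_2)\in Q=[-\frac12,\frac12]\times\mathbb R^2$ and $F=z_1+z_2$. Let $T_2$ consist of three disjoint rectangles $S_0,S_+,S_-$, with coordinates $(t,s)$ and data

$$\begin{aligned}g&=-t^2+\xi t^5-s^{1/5}-z_1,&\rho_2&=\rho(t)&&\text{on }S_0\cong[-1,1]\times[0,1],\\ g&=-t(2\pm\xi)-z_2,&\rho_2&=1&&\text{on }S_\pm\cong[0,1]^2.\end{aligned}$$

Feasibility means $z_1,z_2\ge0$, so $(A_1)$ and $(A_2)$ hold.

Fix $\xi$ and minimize over $z$. The multiplier $\sigma=pg^+\nu_2$ then satisfies $\sigma(S_0)=\sigma(S_+\cup S_-)=1$. For large $p$ we have $\sigma(S_\pm)=pz_2^2/(2(2\pm\xi))$. Therefore

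$$\sigma(S_\pm)=(2\mp\xi)/4, \tag{14}$$

and on $S_\pm$ the measure is supported where $t=O(p^{-1/2})$.

Put $v=-z_1>0$. Integrating out $s$ on $S_0$ gives the density $\frac p6\big((v-t^2+\xi t^5)^+\big)^6\rho(t)$ for large $p$. Substitute $t=\sqrt v\,u$. The equation $\sigma(S_0)=1$ gives $v\sim\kappa_1p^{-2/13}$, and as in (i),

$$\int_{S_0}t^5d\sigma=v^3\big(\kappa_2\operatorname{Im}(v^{\mathrm i/2}B)+o(1)\big),\qquad B=\int_{-1}^1|u|^{6+\mathrm i}(1-u^2)^6du.$$

Here $\kappa_1,\kappa_2>0$, and both estimates are uniform in $\xi$. The constant $B$ is the value of the beta function at $(\frac{7+\mathrm i}2,7)$, so it is nonzero.

The partially minimized objective has derivative

$$\int\partial_\xi g\,d\sigma=\int_{S_0}t^5d\sigma+O(p^{-1/2}).$$

Since $v^3$ has order $p^{-6/13}$, the error term is $o(v^3)$. As in (i), the optimal $\xi$ takes each of the values $\pm\frac12$ for arbitrarily large $p$. By (14), $\sigma(S_+)$ takes each of the values $3/8$ and $5/8$ for arbitrarily large $p$. $\square$

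**Comment 2**

Comment 3 of [3] asks for a theoretical comparison of integral and Remez-type methods. For the convergence of multipliers, Theorem 5.1 identifies a cost that comes from integration itself. On that problem the maximization step of a Remez-type method can always return a vertex of a square. Such a method then works with finitely many linear constraints, the setting of the exponential rates in [6] and [24].

Among integral methods with Lipschitz weights, Theorem 4.1 and Proposition 5.1(ii) favor the exponential penalty over the quadratic one. Logarithmic moduli, of the kind composed in Theorem 5.1, also occur in the error bounds of Lindstrom-Lourenço-Pong [20] for the exponential cone.

**Comment 3**

Two questions are not settled here. First, we show that the depth $N$ is finite and that its worst case grows at least linearly with the number of variables, but we give no explicit upper bound for it. Second, we do not decide primal convergence for definable data when $w=0$, $\epsilon=0$ and the measure is exactly Lebesgue measure. For continuous data, divergence in the analogous problem of best $L^p$ approximation goes back to Descloux [9]. Proposition 5.1(i) shows that a positive answer would need an argument that, unlike ours, does not survive Lipschitz changes of the weight.
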